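\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cj}{\mathcal{C}}
\newcommand{\Cs}{\mathcal{C}_{\rm sep}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE The Inseparability of a Class of Parallel Gaussian Interference Channels with Mixed Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel two-user Gaussian interference channels are considered whose subchannels are all one-sided ($0<a<1$, $b=0$) or all mixed with $0<a<1$ and $ab\ge1$. Separate coding on each subchannel is known to achieve their sum capacity. It is shown that it can fail to achieve their capacity region: any two such subchannels with $a_1\ne a_2$ are inseparable at suitable powers. In the limit where both users' powers vanish and that of user 2 vanishes faster, the region of normalized wideband slopes is determined. There, Sato's frequency division is optimal among all separate codes, and the largest factor by which joint coding over two subchannels raises the common normalized slope is $2(a_1^2+a_2^2)/(a_1+a_2)^2$. In addition, every channel of the class with positive powers is inseparable from some low-power channel of the class, and there are examples in which the gain in one rate, at a fixed value of the other, is arbitrarily large.
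\end{abstract}

\section{Introduction}
In an interference channel (IC), several links share a medium and each receiver wants only its own message. The Han--Kobayashi (HK) region \cite{HK} is the standard inner bound for two users, but outside of strong interference it has been matched by a converse only in special cases. It is therefore useful to know which structural restrictions can be placed on a code without loss. The most common one is to divide the spectrum into bands and to code on each band separately.

We consider $m$ parallel Gaussian ICs (GICs) in standard form,
\begin{equation}
\begin{array}{rcl}
Y_{1j}&=&X_{1j}+b_jX_{2j}+Z_{1j},\\
Y_{2j}&=&a_jX_{1j}+X_{2j}+Z_{2j},
\end{array}\qquad j=1,\dots,m,
\end{equation}
with independent unit-variance Gaussian noises and a power constraint $P_{ij}>0$ on $X_{ij}$. Throughout, $0<a_j<1$, and either $b_j=0$ for all $j$ (one-sided, or ZGIC) or $a_jb_j\ge1$ for all $j$ (mixed, or MGIC). The second case includes the degraded channels, $a_jb_j=1$. Let $\Cj$ be the capacity region, and let $\Cs$ be the Minkowski sum of the capacity regions of the subchannels. The channel is \emph{inseparable} if $\Cj\ne\Cs$.

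For $m=1$, Gaussian signaling in this class is well understood. Sato's non-na\"{i}ve frequency division \cite{Sato}, combined with rate splitting, gives the Gaussian HK region of the ZGIC \cite{MK}. Costa proposed a two-band water-filling form of it, the noiseberg scheme \cite{Noiseberg}. Zhao, Zhu and Chen \cite{ZZC} identified the noiseberg region with the Gaussian HK region (see also \cite{CGNN}) and carried it over to the MGIC. Correlating Gaussian inputs across channel uses adds nothing \cite{NN}. Whether the noiseberg region is always the capacity region is open \cite{Liu}, although Gaussian HK coding is now known to be suboptimal for some two-sided channels \cite{Counter}.

For $m>1$, separate coding achieves the sum capacity of the ZGIC \cite{Sung,Sankar}, and hence of the MGIC, where the same rates are achievable. It also achieves the whole capacity region of parallel Gaussian broadcast channels, from which the classical outer bound for this class is derived \cite{Sato,Costa85,Kramer}. The published examples of inseparability that we know of use three users \cite{CJ}, subchannels on which different sum-rate bounds are active \cite{Sankar,CC}, or weak interference on both sides \cite{CC}. One might thus expect frequency division and power allocation to give the whole of $\Cj$.

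This paper shows that they do not.
\begin{itemize}
\item When both powers tend to zero and that of user 2 does so faster, we determine the attainable wideband slopes with and without joint coding (Theorem~\ref{th:low}). It follows that any two subchannels with $a_1\ne a_2$ are inseparable at suitable powers, and we find the largest gain in the common normalized slope (Corollary~\ref{cor:gain}).
\item Every channel of the class, at any positive powers, is inseparable from a suitable low-power channel of the class (Theorem~\ref{th:every}).
\item There are pairs of subchannels and a rate $R_2$ for which joint coding gives an arbitrarily large $R_1$, while separate coding gives an arbitrarily small one (Theorem~\ref{th:unb}).
\end{itemize}
For suitable direct gains, inseparability persists under total power constraints (Corollary~\ref{cor:total}). All of these are statements about capacity regions. The joint codes are simple, and most of the work lies in bounding arbitrary separate codes when the capacity region of a subchannel is unknown.

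Section~\ref{sec:Z} develops the outer bounds. Section~\ref{sec:M} describes the joint coding scheme and derives the three theorems. Section~\ref{sec:C} concludes, and the appendix completes the proof of Theorem~\ref{th:low}.

\section{Outer Bounds for the ZGIC}\label{sec:Z}
Logarithms are natural and $C(P)=\frac12\log(1+P)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The vectors $Z$ and $Z'$ are standard Gaussian and independent of everything else. For $n$ channel uses, put $A=\diag(a_jI_n)$ and $B=\diag(b_jI_n)$.

Let $(R_1,R_2)\in\Cj$ and $\delta>0$. By Fano's inequality there are $n$ and independent, finitely valued $X_1,X_2\in\mathbb{R}^{mn}$, meeting the power constraints on average, with
\begin{equation}\label{eq:fano}
\begin{split}
n(R_1-\delta)&\le I(X_1;X_1+Z),\\
n(R_2-\delta)&\le I(X_2;AX_1+X_2+Z).
\end{split}
\end{equation}
The first line gives $X_2$ to receiver 1, so all bounds below also hold for the MGIC. By centering, we take $X_1$ and $X_2$ to have zero mean. If $(R_1,R_2)\in\Cs$, their $m$ subvectors can be taken independent.

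We use some standard facts from filtering \cite{LS,GSV}. Let $X$ be finitely valued with zero mean, and observe $O_u=uX+W_u$, where $W$ is a standard Brownian motion. Let $\hat X_u$ and $\Gamma^X_u$ be the conditional mean and covariance of $X$ given the observations up to time $u$. Then $\tilde W_u=O_u-\int_0^u\hat X_v\,dv$ is a Brownian motion for the observation filtration, and $\hat X_u=\int_0^u\Gamma^X_v\,d\tilde W_v$. The matrix $\E\Gamma^X_u=\Cov X-\Cov\hat X_u$ is nonincreasing in $u$. The function
\[
\Delta_X(u)=\tfrac u2\E|X|^2-I(X;O_u)=D(\sqrt u X+Z\,\|\,Z)
\]
satisfies $\Delta_X(0)=\Delta_X'(0)=0$ and
\begin{equation}\label{eq:der}
\Delta_X'(u)=\tfrac12\E|\hat X_u|^2,\qquad \Delta_X''(u)=\tfrac12\E\|\Gamma^X_u\|^2 .
\end{equation}

The first two bounds concern a single subchannel with parameters $(a,P_1,P_2)$. Define
\begin{gather*}
t=1+a^2P_1,\qquad r=\frac{t}{t+P_2},\qquad \lambda_0=\frac{t}{a^2(1+P_1)}>1,\\
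\kappa=\min\{1,\lambda_0-1\},\qquad \lambda_1=\lambda_0+r\kappa(\lambda_0-1).
\end{gather*}
The broadcast bound \cite{Sato,Costa85,Kramer} shows that treating interference as noise maximizes $R_1+\lambda R_2$ for $1\le\lambda\le\lambda_0$. We need this for a weight strictly above $\lambda_0$. As in \cite{Kramer,MK}, we use a genie with correlated noise.

\begin{lemma}\label{lem:sato}
For $m=1$, every $(R_1,R_2)\in\Cj$ satisfies
\[
R_1+\lambda_1R_2\le C(P_1)+\lambda_1C(P_2/t).
\]
\end{lemma}
\begin{IEEEproof}
Take inputs as in (\ref{eq:fano}) and put $Q=a^2P_1$. For $0<x<t/Q$ and $\theta=t/x$, let
\[
d(x)=\tfrac n2\log(2\pi e\theta)-h\big(aX_1+\sqrt{\theta-Q}\,Z\big),
\]
and let $J$ be the Fisher information of the vector in the last term. Then $d\ge0$ and $d(0+)=0$. De Bruijn's identity gives $2t\,d'(x)=\theta^2J-n\theta$. Since $dJ/d\theta\le-J^2/n$ \cite{CostaEPI}, the derivative of $\theta^2J-n\theta$ in $\theta$ is at most $-(\theta J-n)^2/n$. Hence $d$ is convex. Note also that
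\begin{equation}\label{eq:d0}
I(X_1;X_1+Z)=nC(P_1)-d(\lambda_0).
\end{equation}

Now fix $\theta=t/\kappa$. Let $T=aX_1+N_T$ and $U=aX_1+N_U$, where the noises are Gaussian, independent of the inputs, and i.i.d.\ across coordinates with covariance
\[
\begin{pmatrix}t-Q&-Q\\-Q&\theta-Q\end{pmatrix}.
\]
This matrix is positive definite because $t-Q=1$ and $1+\kappa\le\lambda_0<t/Q$. The vector $(T+\kappa U)/(1+\kappa)$ equals $aX_1$ plus noise of variance $t/(1+\kappa)-Q$. It is independent of $T-U$, which is Gaussian with variance $t+\theta$. This change of variables preserves volume, so
\[
I(T;U)=d(1+\kappa)-d(1)-d(\kappa).
\]
If $f$ is the density of $U$, then $\E[N_U|U]=-(\theta-Q)\nabla\log f(U)$ and $\E[N_T|U]=Q\nabla\log f(U)$. Thus $\E[T|U]=U+\theta\nabla\log f(U)$, and
\begin{align*}
\E|T-\E[T|U]|^2&=\E|T|^2-\E|U|^2+2n\theta-\theta^2J\\
&=nt-2t\,d'(\kappa).
\end{align*}
Receiver 2 observes $V=T+X_2$, for which
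\begin{align*}
h(V)&\le I(T;U)+h(V|U)\\
&\le I(T;U)+\tfrac n2\log\big(2\pi e(t+P_2)\big)-r\,d'(\kappa).
\end{align*}
Put $G=I(X_2;V)-nC(P_2/t)$. The Gaussian bound on $h(V)$ and the last display give, respectively,
\[
G\le d(1),\qquad G\le d(1+\kappa)-d(\kappa)-r\,d'(\kappa).
\]

Let $\mu=(d(\lambda_0)-d(1))/(\lambda_0-1)$. By convexity,
\begin{gather*}
d(1+\kappa)\le d(1)+\kappa\mu,\\
\kappa\,d'(\kappa)\ge d(\kappa)\ge d(1)-(1-\kappa)\mu .
\end{gather*}
Therefore $G\le\mu-\frac r\kappa(G-(1-\kappa)\mu)$, that is,
\[
(\kappa+r)G\le(\kappa+r-r\kappa)\mu .
\]
Suppose $G\ge0$. Since $0<\kappa+r-r\kappa\le1$, we get $\mu\ge(1+r\kappa)G$, and so
\[
d(\lambda_0)=d(1)+(\lambda_0-1)\mu\ge\lambda_1G .
\]
The same inequality is trivial if $G<0$. Combine it with (\ref{eq:fano}) and (\ref{eq:d0}), and let $\delta\to0$.
\end{IEEEproof}

The next bound applies when $R_2$ is close to $C(P_2)$. Unlike the bounds in \cite{PW,GNN}, it is not tight at that corner, but it has the dependence on $a$ and $P_2$ that we need. Estimation error was used to study this corner in \cite{BPS}.

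\begin{lemma}\label{lem:costa}
For $m=1$, every $(R_1,R_2)\in\Cj$ satisfies
\[
R_1\le\frac{1+P_2}{P_2}\left(\frac{a^2P_1}{2}+\frac{C(P_2)-R_2}{a^2}\right).
\]
\end{lemma}
\begin{IEEEproof}
Let $S=aX_1$ and $M(u)=\frac1n\tr\E\Gamma^S_u\le a^2P_1$. Giving $U=\sqrt uS+Z'$ to receiver 2 yields
\begin{align*}
R_2-\delta&\le C\big(P_2+M(u)\big)-\tfrac1nI(S;S+Z|U)\\
&=C\big(P_2+M(u)\big)-\tfrac12\textstyle\int_u^{u+1}M\\
&\le C(P_2)+\frac{M(u)}{2(1+P_2)}-\frac{M(u+1)}2 .
\end{align*}
Integrate over $0\le u\le g$, where $g=1/a^2$, and use $\int_1^{g+1}M\ge\int_0^gM-a^2P_1$. This gives
\[
\frac{P_2}{1+P_2}\cdot\frac12\int_0^gM\le\frac{a^2P_1}2+\frac{C(P_2)-R_2+\delta}{a^2}.
\]
Since $R_1-\delta\le\frac12\int_0^gM$, the lemma follows.
\end{IEEEproof}

The last bound is the main tool. It says that a weak signal which loses little rate must be almost orthogonal to the interference, whatever the two distributions are. Its proof couples a channel output with pure noise through the innovation process, in the manner of \cite{Lehec,Eldan}. Couplings were first applied to the GIC in \cite{PW}.

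\begin{lemma}\label{lem:orth}
Let $S$ and $X$ be independent, finitely valued, zero-mean vectors of the same dimension. Let $x\ge1$ and $0<\sigma<\frac12$, and put
\begin{gather*}
\ell=\tfrac12\E|X|^2-I(X;S+X+Z),\\
\chi^2=\E\|\Gamma^S_x\|^2,\qquad L=\log\tfrac1{2\sigma}.
\end{gather*}
Then
\begin{equation}\label{eq:4l}
\int_0^{1/2}\E\|\Gamma^X_u\|^2du\le4\Delta_X(1)\le4\ell
\end{equation}
and
\begin{equation}\label{eq:orth}
\tr\big(\E\Gamma^S_x\;\E\Gamma^X_{1/2}\big)\le\frac{2\ell}{\sigma L}+2\chi\sqrt{\frac{\ell}{L}} .
\end{equation}
\end{lemma}
\begin{IEEEproof}
By (\ref{eq:der}), $\Delta_X(1)=\frac12\int_0^1(1-u)\E\|\Gamma^X_u\|^2du$. Together with $I(X;S+X+Z)\le I(X;X+Z)$, this proves (\ref{eq:4l}).

Let $U=\sqrt{x-1}\,S+Z'$. Given $U$, the density of $S+Z$ is the standard Gaussian density times $e^{\psi_U}$, where
\[
\psi_U(z)=\log\E\big[e^{z\cdot S-|S|^2/2}\,\big|\,U\big].
\]
We have $I(X;S+X+Z)\le h(S+X+Z|U)-h(S+Z|U)$. Bounding the first entropy by its cross entropy with this density gives
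\begin{equation}\label{eq:Psi}
\ell\ge\E\Psi(X+Z)-\E\Psi(Z),\quad \Psi(z)=\E\psi_U(S+z).
\end{equation}
The function $\Psi$ is smooth and convex, with bounded gradient and Hessian. Moreover, $\nabla^2\psi_U(S+Z)=\Cov(S|U,S+Z)$ has the law of $\Gamma^S_x$. Hence $\nabla^2\Psi(Z)$ has mean $\bar H=\E\Gamma^S_x$, and $\E\|\nabla^2\Psi(Z)\|^2\le\chi^2$ by Jensen's inequality.

Now use the observation process of $X$. The vector $\tilde W_1$ has the law of $Z$, and $O_1=\tilde W_1+\int_0^1\hat X_u\,du$ has the law of $X+Z$. By It\^o's formula,
\[
\nabla\Psi(\tilde W_1)=\E\nabla\Psi(Z)+\int_0^1H_u\,d\tilde W_u ,
\]
where $H_u=\E[\nabla^2\Psi(\tilde W_1)|\tilde W_u]$. From (\ref{eq:Psi}), convexity and the It\^o isometry,
\begin{align}
\ell&\ge\int_0^1\E\big[\nabla\Psi(\tilde W_1)\cdot\hat X_u\big]du\nonumber\\
&=\int_0^1(1-u)\,\E\tr(H_u\Gamma^X_u)\,du.\label{eq:pos}
\end{align}
The last integrand is nonnegative, because both matrices are positive semidefinite.

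The correlation between $\tilde W_u$ and $\tilde W_1$ is $\sqrt u$. Expanding each entry of $\nabla^2\Psi$ in Hermite polynomials therefore gives $\E\|H_u-\bar H\|^2\le u\chi^2$. For $u\le\frac12$ it follows that
\begin{align*}
\tr(\bar H\,\E\Gamma^X_{1/2})&\le\E\tr(\bar H\,\Gamma^X_u)\\
&\le\E\tr(H_u\Gamma^X_u)+\chi\big(u\,\E\|\Gamma^X_u\|^2\big)^{1/2}.
\end{align*}
Integrate against $du/u$ over $[\sigma,\frac12]$, a measure of mass $L$. By (\ref{eq:pos}) the first term contributes at most $2\ell/\sigma$. By Cauchy--Schwarz and (\ref{eq:4l}) the second contributes at most $2\chi\sqrt{\ell L}$. This is (\ref{eq:orth}).
\end{IEEEproof}

\section{Joint Coding for a Class of Parallel MGICs}\label{sec:M}
The scheme uses no rate splitting. Over blocks of $n$ channel uses, transmitter $i$ employs a Gaussian codebook with an $mn\times mn$ covariance matrix $\Sigma_i$ that meets its power constraints. Receiver 2 treats interference as noise. On the ZGIC this achieves
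\begin{equation}\label{eq:rates}
\begin{split}
R_1&=\frac1{2n}\log\det(I+\Sigma_1),\\
R_2&=\frac1{2n}\log\frac{\det(I+A\Sigma_1A+\Sigma_2)}{\det(I+A\Sigma_1A)}.
\end{split}
\end{equation}
On the MGIC, receiver 1 first decodes and removes $X_2$, as in the multiplex case of \cite{ZZC}. The same rates are then achieved if
\begin{equation}\label{eq:dec}
R_2\le\frac1{2n}\log\frac{\det(I+\Sigma_1+B\Sigma_2B)}{\det(I+\Sigma_1)} .
\end{equation}
We call the pair \emph{zero-forcing} if $\Sigma_1A\Sigma_2=0$. In that case $R_2=\frac1{2n}\log\det(I+\Sigma_2)$.

In our explicit examples $m=2$ and $n=1$. Each user repeats one symbol on both subchannels, as in \cite{CJ}, and user 2 reverses its sign on the second. We examine three regimes.

\smallskip
\noindent{\bf Low power} Let $P_{ij}=\eps_ik_{ij}$, where the profiles $k_{ij}>0$ are fixed and $\sum_jk_{ij}^2=1$. Keep the gains fixed, and take any sequence with
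\begin{equation}\label{eq:lim}
\eps_1\to0,\qquad \eps_2/\eps_1\to0 .
\end{equation}
A pair of \emph{efficiencies} $(\eta_1,\eta_2)\in(0,1]^2$ is \emph{attainable} if, along this sequence, $\Cj$ contains pairs with
\begin{equation}\label{eq:eff}
R_i\ge\frac12\sum_jP_{ij}-(1+o(1))\frac{\eps_i^2}{4\eta_i},\qquad i=1,2 .
\end{equation}
It is \emph{separately attainable} if the same holds for $\Cs$. An interference-free user confined to a fraction $\eta_i$ of each subchannel has exactly this expansion. Thus $\eta_i$ is the wideband slope \cite{Verdu} divided by its interference-free value. Bounds on the slopes of a single GIC appear in \cite{CTV,SHM}.

Consider positive semidefinite $mn\times mn$ matrices $K_1,K_2$ with
\begin{equation}\label{eq:E}
\tr_jK_i=nk_{ij},\quad K_1AK_2=0,\quad \|K_i\|^2\le n/\eta_i ,
\end{equation}
where $\tr_j$ is the trace of the $j$th diagonal block. Let $\mathcal{E}$ be the closure in $(0,1]^2$ of the set of $(\eta_1,\eta_2)$ for which such matrices exist for some $n$. Define $\mathcal{E}_{\rm sep}$ in the same way with block-diagonal matrices.

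\begin{theorem}\label{th:low}
Under (\ref{eq:lim}), the attainable set is $\mathcal{E}$ and the separately attainable set is $\mathcal{E}_{\rm sep}$. For $m=2$, time sharing among zero-forcing pairs of $2\times2$ matrices gives all of $\mathcal{E}$, up to closure.
\end{theorem}
\begin{IEEEproof}
Given (\ref{eq:E}), take $\Sigma_i=\eps_iK_i$. Then (\ref{eq:rates}) becomes $R_i=\frac1{2n}\log\det(I+\eps_iK_i)$, and $\log(1+y)\ge y-y^2/2$ gives (\ref{eq:eff}). On the MGIC all $b_j>1$, so $I+\eps_1K_1\preceq B^2$ for small $\eps_1$. Then $B(I+\Sigma_1)^{-1}B\succeq I$, which implies (\ref{eq:dec}). Limit points are attainable by a diagonal argument. The converse and the statement for $m=2$ are proved in the appendix.
\end{IEEEproof}

To compare the two sets, define
\begin{gather*}
\rho=\sum_jk_{1j}k_{2j},\qquad c=\frac{a_{\max}-a_{\min}}{a_{\max}+a_{\min}},\\
\Phi=\rho\sqrt{\eta_1\eta_2}-\sqrt{(1-\eta_1)(1-\eta_2)} .
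\end{gather*}

\begin{corollary}\label{cor:gain}
Under (\ref{eq:lim}) the following hold.
\begin{enumerate}
\item A pair is separately attainable if and only if $\Phi\le0$, and non-na\"{i}ve frequency division attains all such pairs. The best common efficiency $\eta_1=\eta_2$ is $1/(1+\rho)$.
\item Every attainable pair has $\Phi\le c^2$. Thus joint coding raises the common efficiency by a factor of at most $1+c^2$.
\item If $m=2$ and both profiles are proportional to $(a_2,a_1)$, the factor is exactly
\[
1+c^2=\frac{2(a_1^2+a_2^2)}{(a_1+a_2)^2}.
\]
If also $a_1\ne a_2$, then $\Cj\ne\Cs$ whenever $\eps_1$ and $\eps_2/\eps_1$ are small enough.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Let $K_1,K_2$ satisfy (\ref{eq:E}). The orthogonal projection of $K_i$ onto the matrices of the form $\diag(y_jI_n)$ is $\diag(k_{ij}I_n)$, which has squared norm $n$. By Cauchy--Schwarz,
\begin{equation}\label{eq:lower}
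\tr(K_1K_2)\ge n\rho-n\sqrt{(\eta_1^{-1}-1)(\eta_2^{-1}-1)} .
\end{equation}
The right side equals $n\Phi/\sqrt{\eta_1\eta_2}$.

If the matrices are block-diagonal, they commute with $A$. Then $K_1K_2=0$ and $\Phi\le0$. Conversely, for $\mu>0$ give user 1 the fraction $k_{1j}/(k_{1j}+\mu k_{2j})$ of subchannel $j$, and user 2 the rest. This attains $1/\eta_1=1+\mu\rho$ and $1/\eta_2=1+\rho/\mu$, which traces the curve $\Phi=0$. Part 1 follows.

For part 2 we use a form of Wielandt's inequality \cite{HJ}. The matrix $F=I-2A/(a_{\max}+a_{\min})$ has operator norm $c$. Zero-forcing gives $K_1^{1/2}K_2^{1/2}=K_1^{1/2}FK_2^{1/2}$, so
\[
\tr(K_1K_2)=\tr(K_1FK_2F)\le c^2\|K_1\|\|K_2\|\le\frac{nc^2}{\sqrt{\eta_1\eta_2}} .
\]
With (\ref{eq:lower}) this gives $\Phi\le c^2$.

In part 3, write $k_j$ for the common profile, so that $\rho=1$ and $a_1k_1=a_2k_2$. Take $n=1$ and $K_i=v_iv_i^T$, where
\[
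v_1=(\sqrt{k_1},\sqrt{k_2})^T,\qquad v_2=(\sqrt{k_1},-\sqrt{k_2})^T .
\]
Then $v_1^TAv_2=0$ and $\|K_i\|^{-2}=(k_1+k_2)^{-2}=(1+c^2)/2$. If $c>0$ and $\Cj=\Cs$ along some sequence satisfying (\ref{eq:lim}), this efficiency would be separately attainable, contrary to part 1.
\end{IEEEproof}

As $a_1/a_2\to0$, the efficiency in part 3 tends to $1$. Both users then approach their interference-free slopes, whereas the best common efficiency of separate codes stays at $1/2$.

\smallskip
\noindent{\bf Arbitrary power} Now let subchannel 1 be any channel of the class, and let $t,\lambda_0,\lambda_1$ be its constants from Lemma~\ref{lem:sato}. On subchannel 2 the users send faint copies of their symbols,
\[
X_{12}=\sqrt\eps X_{11},\quad X_{22}=-\sqrt\eps\,\beta X_{21},\quad \beta=\frac{a_1a_2P_{11}}{P_{21}} .
\]
This choice of $\beta$ makes the two outputs of receiver 2 uncorrelated.

\begin{theorem}\label{th:every}
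Let $m=2$, and let $a_1\in(0,1)$ and $P_{11},P_{21}>0$ be arbitrary. Suppose that $\lambda_0/\lambda_1<a_2^2<1$, $P_{12}=\eps P_{11}$ and $P_{22}=\eps\beta^2P_{21}$. Then $\Cj\ne\Cs$ for all small $\eps>0$.
\end{theorem}
\begin{IEEEproof}
The rates (\ref{eq:rates}) are $R_1=C(P_{11}+P_{12})$ and
\[
R_2=\frac12\log\frac{(t+P_{21})(1+a_2^2P_{12}+P_{22})}{t+a_2^2P_{12}} .
\]
On the MGIC, the output $Y_{11}$ alone allows $X_2$ to be decoded at rate $C(b_1^2P_{21}/(1+P_{11}))\ge C(\lambda_0P_{21}/t)$. Since $\lambda_0>1$, condition (\ref{eq:dec}) holds for small $\eps$.

By Lemma~\ref{lem:sato} and $C(P)\le P/2$, the maximum of $R_1+\lambda_1R_2$ over $\Cs$ is at most
\[
C(P_{11})+\lambda_1C(P_{21}/t)+\tfrac12(P_{12}+\lambda_1P_{22}).
\]
The weighted sum of the joint rates exceeds this by
\begin{multline*}
\frac{P_{12}}2\left[\frac1{1+P_{11}}-1+\lambda_1a_2^2\Big(1-\frac1t\Big)\right]+O(\eps^2)\\
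=\frac{\eps P_{11}^2}{2(1+P_{11})}\left(\frac{\lambda_1a_2^2}{\lambda_0}-1\right)+O(\eps^2),
\end{multline*}
which is positive for small $\eps$.
\end{IEEEproof}

\smallskip
\noindent{\bf Very unequal gains} When $a_1\ll a_2$, a subchannel of negligible capacity suffices to cancel all the interference on the other one.

\begin{theorem}\label{th:unb}
Let $m=2$, and fix $P>0$ and $a_2\in(0,1)$. For $0<q<1$ let $a_1=q^2$ and
\[
P_{11}=P,\quad P_{12}=q,\quad P_{21}=q^2,\quad P_{22}=Pq^5/a_2^2 .
\]
Put $R_2^*=C(P_{21}+P_{22})$. Then $(C(P+q),R_2^*)\in\Cj$ for all small $q$, whereas every $(R_1,R_2^*)\in\Cs$ has
\[
R_1\le\frac q2+\frac{P(1+q^2)}2\Big(q^2+\frac q{a_2^2}\Big).
\]
\end{theorem}
\begin{IEEEproof}
Take $\Sigma_i=v_iv_i^T$ with $v_1=(\sqrt{P_{11}},\sqrt{P_{12}})^T$ and $v_2=(\sqrt{P_{21}},-\sqrt{P_{22}})^T$. This pair is zero-forcing, because $a_1^2P_{11}P_{21}=a_2^2P_{12}P_{22}$, and it gives the stated rates. On the MGIC, $b_1^2P_{21}/(1+P)\ge q^{-2}/(1+P)$, so (\ref{eq:dec}) holds for small $q$.

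Under separate coding, write $R_{ij}$ for the rate of user $i$ on subchannel $j$. Then $R_{12}\le q/2$ and $R_{22}\le C(P_{22})$. Hence
\[
C(P_{21})-R_{21}\le C(P_{21})+C(P_{22})-R_2^*\le\tfrac12P_{21}P_{22}.
\]
Lemma~\ref{lem:costa} now bounds $R_{11}$ by the second term in the claim.
\end{IEEEproof}

Taking $P$ large and then $q$ small makes the joint rate arbitrarily large and the separate rate arbitrarily small. The comparison is made at a fixed, small $R_2^*$ close to the capacity of user 2. It does not say that the two regions are far apart in Euclidean distance.

\smallskip
Finally, the per-subchannel constraints are not essential.

\begin{corollary}\label{cor:total}
Suppose that $\Cj\ne\Cs$. Then there is a parallel GIC with the same standard-form gains $(a_j,b_j)$, suitable direct gains and one total power constraint per user, on which separate coding with optimal power allocation does not achieve the capacity region.
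\end{corollary}
\begin{IEEEproof}
The set $\Cs$ is compact, convex and closed under decreasing the rates. So there are weights $\mu_1,\mu_2>0$ and a point of $\Cj$ with $\mu_1R_1+\mu_2R_2>\sum_jf_j(P_{1j},P_{2j})$, where $f_j$ is the weighted sum capacity of subchannel $j$. Each $f_j$ is concave, by time sharing, and tends to infinity in each argument. It therefore has a supergradient $(g_{1j},g_{2j})$ at $(P_{1j},P_{2j})$ with positive entries. Every allocation $P'$ with $\sum_jg_{ij}P'_{ij}\le\sum_jg_{ij}P_{ij}$ for $i=1,2$ then has $\sum_jf_j(P'_{1j},P'_{2j})\le\sum_jf_j(P_{1j},P_{2j})$. In terms of the inputs $\sqrt{g_{ij}}X_{ij}$, these two constraints are total power constraints.
\end{IEEEproof}

\section{Conclusion}\label{sec:C}
For weak ZGICs, degraded GICs and MGICs with $ab\ge1$, the separability of the sum capacity does not extend to the capacity region. Any two distinct weak gains give a gain from joint coding at suitable powers, and in the limit (\ref{eq:lim}) zero-forcing across subchannels is optimal to second order.

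This also restricts how the noiseberg region could be proved optimal. An outer bound that holds for parallel ZGICs and is additive over subchannels cannot be tight for every scalar ZGIC, since it would imply $\Cj=\Cs$. We have not settled separability for $a_1=a_2$, or the low-power region at a fixed ratio $\eps_2/\eps_1$.

\appendix
We prove the converse of Theorem~\ref{th:low} and its statement for $m=2$. Implied constants may depend on the gains, the profiles and $(\eta_1,\eta_2)$, but not on $n$ or the codes.

Let $(\eta_1,\eta_2)$ be attainable. Take inputs as in (\ref{eq:fano}) with $\delta=\eps_2^3$, and put $S=AX_1$. Let $\ell_1=\Delta_{X_1}(1)$, and let $\ell_2$ be the quantity $\ell$ of Lemma~\ref{lem:orth} for $X=X_2$. By (\ref{eq:fano}) and (\ref{eq:eff}),
\begin{equation}\label{eq:budget}
\frac12\Big(n\sum_jP_{ij}-\E|X_i|^2\Big)+\ell_i\le(1+o(1))\frac{n\eps_i^2}{4\eta_i}.
\end{equation}
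Both terms on the left are nonnegative, and $\ell_i\ge\Delta_{X_i}(1)$.

\smallskip
\noindent{\bf Approximate orthogonality} Let $x_0=1/a_{\max}^2>1$ and $x_1=(1+x_0)/2$. The channel
\[
y\mapsto\sqrt{x_0}\,Ay+(I-x_0A^2)^{1/2}Z'
\]
preserves the law of $Z$, and takes the law of $X_1+Z$ to that of $\sqrt{x_0}\,S+Z$. By data processing, $\Delta_S(x_0)\le\ell_1=O(n\eps_1^2)$. Since $\Delta_S$ is convex and nonnegative, $\Delta_S'(x_1)=O(n\eps_1^2)$. By averaging, there is an $x\in[1,x_1]$ at which both $\Delta_S'(x)$ and $\Delta_S''(x)$ are $O(n\eps_1^2)$. Define
\[
M_1=A^{-1}(\E\Gamma^S_x)A^{-1},\qquad M_2=\E\Gamma^{X_2}_{1/2}.
\]
Then $0\preceq M_i\preceq\Cov X_i$ and
\begin{equation}\label{eq:M}
\tr(\Cov X_i-M_i)=O(n\eps_i^2),\quad\|M_i\|^2=O(n\eps_i^2).
\end{equation}
For $i=1$ this follows from (\ref{eq:der}). For $i=2$ it follows from (\ref{eq:der}), (\ref{eq:4l}) and $M_2\preceq\E\Gamma^{X_2}_u$ for $u\le\frac12$.

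Apply Lemma~\ref{lem:orth} with $\sigma=\eps_2/\eps_1$, so that $L\to\infty$. Since $\chi^2=O(n\eps_1^2)$ and $\ell_2=O(n\eps_2^2)$,
\begin{equation}\label{eq:small}
\tr(AM_1AM_2)=O\big(n\eps_1\eps_2/\sqrt L\big)=o(n\eps_1\eps_2).
\end{equation}

\smallskip
\noindent{\bf Norms and traces} Form $\eps_iK_i$ from $M_i$ by setting to zero all eigenvalues above $\sqrt{\eps_i}$. The trace removed is at most $\|M_i\|^2/\sqrt{\eps_i}=o(n\eps_i)$. By (\ref{eq:budget}) and (\ref{eq:M}), $\tr K_i=n\sum_jk_{ij}-o(n)$. The power constraints give $\tr_jK_i\le nk_{ij}$, and therefore
\begin{equation}\label{eq:tr}
\tr_jK_i=nk_{ij}+o(n).
\end{equation}
The function $g(y)=y-\log(1+y)$ is increasing for $y\ge0$ and is at least $(1-y)y^2/2$. The Gaussian bound on $I(X_i;X_i+Z)$ and the relation $\eps_iK_i\preceq\Cov X_i$ give
\[
\ell_i\ge\tfrac12\tr g(\Cov X_i)\ge\tfrac14(1-\sqrt{\eps_i})\,\eps_i^2\|K_i\|^2 .
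\]
By (\ref{eq:budget}),
\begin{equation}\label{eq:norm}
\|K_i\|^2\le(1+o(1))\,n/\eta_i .
\end{equation}
By (\ref{eq:small}) and $\eps_iK_i\preceq M_i$, we also have $\tr(AK_1AK_2)\le\omega^2n$ for some positive $\omega\to0$.

\smallskip
\noindent{\bf Exact zero-forcing} Let $\Pi$ project onto the eigenvectors of $K_2$ with eigenvalue above $\omega$, and let $\Lambda$ project onto the range of $A\Pi$. Put
\[
K_1'=(I-\Lambda)K_1(I-\Lambda),\qquad K_2'=\Pi K_2 .
\]
Then $K_1'AK_2'=0$ and $\|K_i'\|\le\|K_i\|$. The matrix $K_2-K_2'$ has trace norm at most $mn\omega$. Since $A\Pi A\succeq a_{\min}^2\Lambda$ and $K_2\succeq\omega\Pi$,
\[
\tr(K_1\Lambda)\le\omega n/a_{\min}^2 .
\]
Hence $K_1-K_1'=\Lambda K_1+(I-\Lambda)K_1\Lambda$ has trace norm at most $2\sqrt{\tr K_1\,\tr(K_1\Lambda)}=o(n)$. So (\ref{eq:tr}) and (\ref{eq:norm}) also hold for $K_i'$.

It remains to make the traces exact. After scaling by $1-o(1)$, we have $0\le nk_{ij}-\tr_jK_i'\le\xi n$ for some positive $\xi\to0$. By taking direct sums of copies we may assume $\xi n\ge1$. Append $2\nu$ channel uses, where $\nu=\lceil\xi n\rceil$, and reserve $\nu$ of them for each user. On its reserved uses of subchannel $j$, give user $i$ the diagonal entries
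\[
\big((n+2\nu)k_{ij}-\tr_jK_i'\big)/\nu\in[0,3].
\]
The traces are now exact, the pair is still zero-forcing, and the squared norms have grown by $o(n)$. Thus $(\eta_1,\eta_2)\in\mathcal{E}$.

For a separately attainable pair, the subvectors of each input are independent, so $M_1$ and $M_2$ are block-diagonal. Every step above preserves this property. Thus $(\eta_1,\eta_2)\in\mathcal{E}_{\rm sep}$.

\smallskip
\noindent{\bf Two subchannels} Let $m=2$, let $K_1,K_2$ satisfy (\ref{eq:E}), and let $\mathcal V$ be the range of $K_1$. Apply Jordan's lemma on two projections (see \cite{Halmos}) to the projections onto $\mathcal V$ and onto subchannel 1. It splits $\mathbb{R}^{2n}$ into orthogonal subspaces invariant under both. Each is either a plane with one dimension in each subchannel or a line within one subchannel. The two subchannels contain equally many such lines, so we pair them into planes.

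These planes are invariant under $A$, so both $\mathcal V$ and $(A\mathcal V)^\perp$ split along them. Replace each $K_i$ by the direct sum of its compressions to the planes. The ranges remain in $\mathcal V$ and $(A\mathcal V)^\perp$, the block traces are unchanged, and the norms do not increase. After an orthogonal change of basis within each subchannel, each plane is one channel use. The new pair is therefore a time sharing of zero-forcing $2\times2$ pairs.

\end{document}
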